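\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsfonts}
\let\theoremstyle\relax
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\Null}{\mathrm{Null}}
\newcommand{\Range}{\mathrm{Range}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\myspan}{\mathrm{span}}
\newcommand{\mydiag}{\mathrm{diag}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\RB}{R_{\mathrm{B}}}
\newcommand{\LB}{L_{\mathrm{B}}}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}
\begin{frontmatter}

\title{Bounding the instability of bearing equivalent formations in directed graphs}
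\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A directed formation can be bearing equivalent although its bearing Laplacian has an eigenvalue with negative real part. We study the best and the worst case of this phenomenon for $n$ agents in $\R^d$ with unit edge weights. We first prove that every directed graph with a bearing equivalent formation also has an open set of exponentially stable ones. We then show, for $n\ge5$, that one edge added to an acyclic leader-first-follower graph can give a bearing equivalent planar formation with $n-4$ negative eigenvalues. At other positions the same graph is bearing equivalent and has no eigenvalue with negative real part, yet it has trajectories that grow like $t^{n-5}$. Finally, for $n\ge5$ and $\mu=\min\{n,d\}$ large, the maximum number of eigenvalues with negative real part over all bearing equivalent formations is shown to be of order $n\mu\log\log\mu/\log\mu$.
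\end{abstract}

\end{frontmatter}

\section{Introduction}

Bearing-based formation control steers a group of agents to a shape that is prescribed by the directions between neighbors. With undirected sensing, bearing rigidity theory identifies the shapes that can be reached (\cite{zhao2016}). With directed sensing, convergence is known for leader-first-follower graphs and some extensions (\cite{trinh2019, shi2025}), but directed cycles remain an obstacle. The linear control law of \cite{zhao2015} is governed by the bearing Laplacian, and its authors conjectured that this matrix never has an eigenvalue with negative real part.

\cite{sun2023} call a directed formation \textit{bearing equivalent} when the null space of its bearing Laplacian contains only translations and scalings. They prove that the spectrum is real and nonnegative on acyclic graphs. They also disprove the conjecture with a bearing equivalent formation of four agents, which has a single unstable eigenvalue. Recent work on matrix-weighted Laplacians gives sufficient conditions for stability (\cite{kastendiek2026, niu2026}). In distance-based control, \cite{yu2009} stabilize a class of directed formations by choosing gains. For the same type of control, \cite{theran2026} introduce three nested generic conditions that are necessary for stability (full rank, invertibility and hyperbolicity of an edge operator), and show that they coincide with stability on acyclic graphs. To our knowledge, it has not been decided whether a graph can make \textit{all} of its bearing equivalent formations unstable, nor how many unstable eigenvalues one formation can have.

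We address both questions for the unit-weight bearing Laplacian of $n$ agents in $\R^d$, $d\ge2$.
\begin{itemize}
\item \textit{The best case.} Every graph with a bearing equivalent formation in $\R^d$ has an open set of exponentially stable formations in $\R^d$ (Theorem~\ref{thm:stable}). Hence no necessary condition for stability that involves only the graph can go beyond bearing equivalence.
\item \textit{One edge beyond acyclic graphs.} For $n\ge5$, one additional edge can create $n-4$ negative eigenvalues in the plane. It can also create a Jordan block of size $n-4$ at zero, while all nonzero eigenvalues have positive real parts. Both formations are bearing equivalent (Theorem~\ref{thm:plane}).
\item \textit{The worst case.} For $n\ge5$ we determine the largest number of unstable eigenvalues up to absolute constants (Theorem~\ref{thm:max}). For $n\ge d$ and large $d$, the largest unstable fraction of the spectrum is of order $\log\log d/\log d$. Thus the number of unstable modes per agent is unbounded as $d$ grows, although each edge weight differs from the identity in only one direction.
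\end{itemize}

Section~\ref{sec:prelim} collects background, and Section~\ref{sec:index} defines the instability index and factorizes the bearing Laplacian. Sections~\ref{sec:stable}, \ref{sec:plane} and \ref{sec:max} prove the three theorems in turn. Section~\ref{sec:con} states what remains open.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}
We write $\ee_1,\ee_2,\dots$ for standard basis vectors, $\one$ for the all-ones vector, $\otimes$ for the Kronecker product, and $\|\cdot\|_F$ for the Frobenius norm. For $x\ne0$, the matrix $P_x=I-xx^\T/\|x\|^2$ projects onto $x^\perp$. Eigenvalues are counted with algebraic multiplicity. Logarithms are natural, and the constants in $O(\cdot)$ are absolute.

\subsection{Preliminaries on graph theory}
A directed graph $\G=(\V,\E)$ has $n\ge2$ vertices and no loops or repeated edges. Two opposite edges are allowed. Vertex $i$ \textit{sees} $j$ if $(i,j)\in\E$. The set of vertices seen by $i$ is $\N_i$, and $m_i=|\N_i|$. The graph is \textit{rooted} if some vertex, called a root, can be reached from every vertex. The Laplacian is given by $(L(\G)v)_i=\sum_{j\in\N_i}(v_i-v_j)$.

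\begin{lemma}[\cite{caughman2006}]\label{lem:lap}
The nonzero eigenvalues of $L(\G)$ have positive real parts. The algebraic multiplicity of $0$ is the number of strongly connected components that no edge leaves.
\end{lemma}

\begin{lemma}[\cite{edmonds1973}]\label{lem:edmonds}
Let $\star$ be a vertex of a directed multigraph. If at least $d$ edges leave every nonempty vertex set that avoids $\star$, then there are $d$ edge-disjoint spanning trees directed towards $\star$.
\end{lemma}

\subsection{Preliminaries on bearing equivalence}
A \textit{formation} $\G(p)$ places vertex $i$ at $p_i\in\R^d$, $d\ge2$, with adjacent vertices at distinct points. Put
\[
P_{ij}=P_{p_j-p_i},\qquad D_i=\sum_{j\in\N_i}P_{ij}.
\]
The \textit{bearing Laplacian} $\LB\in\R^{dn\times dn}$ is defined by
\[
(\LB v)_i=\sum_{j\in\N_i}P_{ij}(v_i-v_j).
\]
With $\G(p)$ as the target, the control law of \cite{zhao2015} moves the agents' positions $x(t)$ by
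\begin{equation}\label{eq:law}
\dot x=-\LB x .
\end{equation}
The null space of the bearing rigidity matrix $\RB$ consists of those $v$ with $P_{ij}(v_i-v_j)=0$ on every edge. Therefore
\begin{equation}\label{eq:incl}
\myspan\{\one\otimes I_d,p\}\subseteq\Null(\RB)\subseteq\Null(\LB).
\end{equation}

\begin{definition}[\cite{sun2023}]
The formation $\G(p)$ is \emph{bearing equivalent} if both inclusions in \eqref{eq:incl} are equalities, that is, if $\rank\LB=dn-d-1$.
\end{definition}

An \textit{acyclic leader-first-follower (LFF) graph} is an acyclic graph in which the leader sees nobody, the first follower sees only the leader, and every other vertex sees at least two vertices. The following facts are essentially in \cite{sun2023}. We include short proofs.

\begin{lemma}\label{lem:basic}
Let $\G(p)$ be a formation in $\R^d$.
\begin{enumerate}
\item If $\G(p)$ is bearing equivalent, then $\G$ is rooted.
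\item If $\G$ is an acyclic LFF graph and no three points are collinear, then $\G(p)$ is bearing equivalent.
\item If the points lie in an affine subspace of dimension $d_0\ge2$, then $\LB$ is similar to the direct sum of the bearing Laplacian in $\R^{d_0}$ and $d-d_0$ copies of $L(\G)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Otherwise there are two strongly connected components that no edge leaves. Each supports $d$ independent left null vectors of $\LB$, and $2d>d+1$. (2) The matrix $\LB$ is block triangular, with diagonal blocks of ranks $0,d-1,d,\dots,d$. (3) Every $P_{ij}$ is the identity on the directions orthogonal to the subspace.
\end{proof}

\section{Notion of instability index}\label{sec:index}

\begin{definition}
The \emph{instability index} $\nu(M)$ of a square matrix $M$ is the number of its eigenvalues with negative real part. The maximum of $\nu(\LB)$ over all bearing equivalent formations of $n$ agents in $\R^d$ is denoted by $\nu^*(n,d)$. A formation is \emph{stable} if $\LB$ has $dn-d-1$ eigenvalues with positive real part.
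\end{definition}

By \eqref{eq:incl}, a stable formation is bearing equivalent, and every solution of \eqref{eq:law} converges exponentially to a point of $\myspan\{\one\otimes I_d,p\}$. By Lemmas~\ref{lem:lap} and~\ref{lem:basic}, embedding a formation in a larger space affects neither its index nor its bearing equivalence.

A \textit{limit Laplacian} of $\G$ in $\R^d$ is a limit of bearing Laplacians of formations over $\G$ in $\R^d$. These matrices form a closed set. If a limit Laplacian has $r$ eigenvalues in an open half-plane, then by continuity $\LB$ has at least $r$ eigenvalues there for all $p$ in a nonempty open set.

\subsection{A factorization of $\LB$}
Let $Q$ be the matrix of the random walk on $\G$. Thus $Q_{ij}=1/m_i$ for $(i,j)\in\E$, and $Q_{ij}=0$ otherwise. Let $D=\mydiag(D_i)$. The next lemma compares $\LB$ with this walk. Its error bound depends on neither the dimension nor the degrees.

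\begin{lemma}\label{lem:factor}
Every bearing Laplacian can be written as
\[
\LB=D\,(I-Q\otimes I_d)-D^{1/2}C,
\]
where the $d\times d$ blocks of $C$ satisfy $\sum_j\|C_{ij}\|_F^2\le1$ for every $i$.
\end{lemma}
\begin{proof}
For $(i,j)\in\E$ set
\[
C_{ij}=(D_i^\dagger)^{1/2}(P_{ij}-D_i/m_i),
\]
where $\dagger$ denotes the pseudoinverse, and let all other blocks vanish. The factorization holds because $\Range(P_{ij})\subseteq\Range(D_i)$. If $m_i\ge1$, then $P_{ij}^2=P_{ij}$ gives
\[
\sum_{j\in\N_i}(P_{ij}-D_i/m_i)^2=D_i-D_i^2/m_i .
\]
Since $\tr D_i=(d-1)m_i$, it follows that
\[
\sum_j\|C_{ij}\|_F^2=\rank D_i-(d-1)\le1. \qedhere
\]
\end{proof}

\section{Existence of stable formations}\label{sec:stable}

In this section we show that directed cycles never force instability by themselves.

\begin{theorem}\label{thm:stable}
Suppose that $\G$, or some spanning subgraph of $\G$, has a bearing equivalent formation in $\R^d$. Then $\G(p)$ is stable for all $p$ in a nonempty open subset of $\R^{dn}$.
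\end{theorem}

The proof assigns coordinate directions to the trees of a decomposition. This device is classical in rank computations for undirected frameworks (\cite{tay1993, whiteley1996}). Here we push every bearing to a coordinate axis, so that the whole spectrum can be controlled.

\begin{proof}
\textit{Step 1: a decomposition into trees.} Let $\G'(p)$ be bearing equivalent, where $\G'$ is a spanning subgraph of $\G$. The rank condition is open and invariant under translation, so we may assume that all points are distinct and that $p_1=0$.

For each edge $(i,j)$ of $\G'$, write $P_{ij}=\sum hh^\T$ over an orthonormal basis of $(p_j-p_i)^\perp$. The bearing Laplacian of $\G'(p)$ is then $UW^\T$, where each pair $((i,j),h)$ gives a column $\ee_i\otimes h$ of $U$ and a column $(\ee_i-\ee_j)\otimes h$ of $W$. Apply the Cauchy--Binet formula to a nonzero minor of order $dn-d-1$. It yields a set $F$ of $dn-d-1$ pairs whose columns are independent in both $U$ and $W$. We regard $F$ as a directed multigraph in which each edge $f$ carries a vector $h_f$.

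Independence in $U$ shows that all out-degrees in $F$ are at most $d$. Independence in $W$ shows that a nonempty set $X\subseteq\V$ spans at most $d(|X|-1)$ edges of $F$, since their columns are supported on $X$ and have blocks summing to zero.

Add a vertex $\star$, and add edges into $\star$ until every vertex of $\V$ has out-degree $d$. This takes $d+1$ edges. Now at least $d|X|-d(|X|-1)=d$ edges leave each nonempty $X\subseteq\V$. By Lemma~\ref{lem:edmonds}, the $dn$ edges split into spanning trees $T_1,\dots,T_d$ directed towards $\star$. If $r_k$ edges of $T_k$ enter $\star$, then
\begin{equation}\label{eq:roots}
r_1+\dots+r_d=d+1 .
\end{equation}

\textit{Step 2: moving the normals.} Given vectors $h'=(h'_f)_{f\in F}$ in $\R^d$, consider the following square linear system in $q\in\R^{dn}$:
\begin{gather*}
(h'_f)^\T(q_i-q_j)=0\quad\text{for each $f\in F$ from $i$ to $j$},\\
q_1=0,\qquad p^\T q=p^\T p .
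\end{gather*}
For $h'=h$, the first line has solution space $\myspan\{\one\otimes I_d,p\}$, so $q=p$ is the unique solution. By Cramer's rule, for all $h'$ outside a proper algebraic set the system has a unique solution $q(h')$, and its points are distinct.

Choose a sequence of such $h'$ with $h'_f\to\ee_k$ whenever $f\in T_k$. Along a subsequence, the unit direction of every edge $e$ of $\G$ in $q(h')$ converges to a unit vector $g_e$. If $T_k$ contains a copy of $e$, then the $k$th coordinate of $g_e$ is zero.

\textit{Step 3: rounding to the axes.} For fixed $\tau>0$, apply $Z_\tau=\mydiag(1,\tau,\dots,\tau^{d-1})$ to all points of these configurations. This gives a limit Laplacian of $\G$ with edge weights $P_{Z_\tau g_e}$. Letting $\tau\to0$ gives a limit Laplacian $M$ with weights $P_{\ee_{k(e)}}$, where $k(e)$ is the index of the first nonzero coordinate of $g_e$.

These weights are diagonal. Hence $M$ is similar to the direct sum of $L(\G_1),\dots,L(\G_d)$, where $\G_k$ consists of the edges with $k(e)\ne k$. By Step~2, $\G_k$ contains all edges of $T_k$ that do not enter $\star$. So every vertex has a path in $\G_k$ to one of $r_k$ fixed vertices. By Lemma~\ref{lem:lap}, $L(\G_k)$ has at least $n-r_k$ eigenvalues with positive real part. By \eqref{eq:roots}, $M$ has at least $dn-d-1$ of them. The same holds for $\LB$ on a nonempty open set of configurations.
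\end{proof}

The stable formations obtained in this way may be close to degenerate. Their existence nevertheless gives information about almost all configurations, through an argument of \citet[Theorem III.3]{theran2026}.

\begin{corollary}\label{cor:generic}
Under the hypothesis of Theorem~\ref{thm:stable}, for all $p$ outside a proper algebraic set, $\G(p)$ is bearing equivalent, the eigenvalue $0$ of $\LB$ is semisimple, and no other eigenvalue lies on the imaginary axis.
\end{corollary}
\begin{proof}
Let $\lambda_i$ be the roots of $\det(zI-\LB)/z^{d+1}$. The symmetric function $\prod_{i\le j}(\lambda_i+\lambda_j)$ is rational in $p$, and it is nonzero at a stable formation. Wherever it is nonzero, no $\lambda_i$ lies on the imaginary axis. Then $0$ has algebraic multiplicity $d+1$, and \eqref{eq:incl} gives the remaining claims.
\end{proof}

For the bearing law, the analogues of the three generic conditions of \cite{theran2026} therefore coincide on every directed graph, with or without cycles.

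\section{Instability caused by one edge}\label{sec:plane}

On acyclic graphs the index is always zero (\cite{sun2023}, Proposition 1). We now show how much one further edge can change.

\begin{theorem}\label{thm:plane}
For every $n\ge5$ there is a graph on $n$ vertices, obtained by adding one edge to an acyclic LFF graph, that has bearing equivalent formations in $\R^2$ of each of the following two kinds.
\begin{enumerate}
\item $\LB$ has $n-4$ negative real eigenvalues.
\item All nonzero eigenvalues of $\LB$ have positive real parts, and the eigenvalue $0$ has a Jordan block of size $n-4$. In particular, \eqref{eq:law} has solutions of order $t^{n-5}$ as $t\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textit{Step 1: the formations.} Let $N=n-3$, and name the vertices $o,b,a_1,\dots,a_N,c$. Vertex $b$ sees $o$, each $a_j$ sees $o$ and $b$, and $c$ sees all the $a_j$. This is an acyclic LFF graph. We add the edge $(b,c)$.

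For small $\varepsilon>0$, put $p_o=-\varepsilon\ee_1$, $p_b=0$ and $p_c=\ee_2$. Let $\sigma\in\R^N$ be nonzero, with $\sum_j\sigma_j=0$ and $|\sigma_j|<1/2$. Define $\theta_j\in(-\pi/4,\pi/4)$ by $-\sin\theta_j\cos\theta_j=\sigma_j$. Place $a_j$ at the point $q_j$ where the ray from $p_c$ in direction $[\sin\theta_j,\cos\theta_j]^\T$ meets the circle $\|q\|^2=(j+1)\ee_2^\T q$. Since $p_c$ lies inside this circle, $q_j$ depends smoothly on $\sigma$. We have $D_b=I_2$ and $D_c=\mydiag(\gamma,N-\gamma)$, where
\[
\gamma=\sum_j\cos^2\theta_j\in(N/2,N).
\]

All these formations are bearing equivalent. Indeed, let $\LB v=0$, and subtract a translation so that $v_o=0$. The equation at $b$ gives $\ee_2^\T v_b=0$, so after subtracting a scaling about $p_o$ we also have $v_b=0$. The matrices $D_{a_j}$ and $D_c$ are invertible, and hence $v=0$.

\textit{Step 2: the characteristic polynomial.} Let $h_j$ be a unit normal of $q_j$. Put $q'_j=q_j+\varepsilon\ee_1$ and $\tau_j=(h_j^\T\ee_1)^2/\|q'_j\|^2$. The function $\tau_j$ is smooth in $(\sigma,\varepsilon)$, and at $\varepsilon=0$ it equals $\bar\tau_j=(j+1)^{-2}$. The matrix $D_{a_j}$ has trace $2$, determinant $\varepsilon^2\tau_j$, and adjugate $q_jq_j^\T/\|q_j\|^2+q'_j(q'_j)^\T/\|q'_j\|^2$. Thus
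\[
(D_{a_j}+zI)^{-1}P_{a_jb}\ee_1=\frac{\varepsilon\tau_jq'_j+zP_{a_jb}\ee_1}{z^2+2z+\varepsilon^2\tau_j}.
\]
Multiply by $\ee_1^\T P_{ca_j}$, use $P_{ca_j}q_j=P_{ca_j}\ee_2$, and sum over $j$. The result is
\[
T(z)=\sum_j\frac{\varepsilon\tau_j(\sigma_j+\varepsilon\cos^2\theta_j)+\beta_jz}{z^2+2z+\varepsilon^2\tau_j},
\]
where $\beta_j=\ee_1^\T P_{ca_j}P_{a_jb}\ee_1$. Note that $\beta=\sum_j\beta_j$ satisfies $|\beta|\le N<2\gamma$. Eliminating the $a_j$ and $c$ by Schur complements, and using $P_{bc}=\ee_1\ee_1^\T$, we obtain
\[
\det(\LB+zI)=z^2(z+1)(z+N-\gamma)\,\chi(z),
\]
where
\[
\chi(z)=\big[(z+1)(z+\gamma)-T(z)\big]\prod_j(z^2+2z+\varepsilon^2\tau_j).
\]
Since $T(0)=\gamma$, we always have $\chi(0)=0$.

\textit{Step 3: three scales.} We locate the $2N+2$ roots of the monic polynomial $\chi$ as $\varepsilon\to0$.

(a) The polynomial $\chi$ tends to
\[
z^N(z+2)^{N-1}\big[(z+1)(z+2)(z+\gamma)-\beta\big].
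\]
The bracket has no root with $\operatorname{Re}z\ge0$, because $|\beta|<2\gamma$. So $N+2$ roots converge to points of the open left half-plane, and $N$ roots tend to $0$.

(b) Put $\alpha=\sum_j\sigma_j\bar\tau_j$. At $z=\varepsilon\zeta$ with $\zeta\ne0$, the bracket in the definition of $\chi$ tends to $\gamma-\beta/2-\alpha/(2\zeta)$. If $\alpha\neq0$, this limit changes sign at $\zeta=\alpha/(2\gamma-\beta)$. Then $\chi$ has a real root of exact order $\varepsilon$ with the sign of $\alpha$.

(c) The coefficients of $-\varepsilon^{1-2N}\chi(\varepsilon^2\zeta)$ extend smoothly in $(\sigma,\varepsilon)$ to $\varepsilon=0$. There this polynomial equals
\[
\psi_\sigma(\zeta)=\sum_j\sigma_j\bar\tau_j\prod_{i\ne j}(2\zeta+\bar\tau_i).
\]
The $\bar\tau_j$ are distinct and nonzero, so $\sigma\mapsto\psi_\sigma$ is a linear bijection from $\R^N$ to the real polynomials of degree less than $N$. The constraint $\sum_j\sigma_j=0$ says that $\psi_\sigma(0)=0$. The coefficient of $\zeta^{N-1}$ is $2^{N-1}\alpha$.

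\textit{Step 4: the choice of $\sigma$.} For (1), let $\psi_\sigma$ be a small positive multiple of $\prod_{i=0}^{N-2}(\zeta-i)$. For small $\varepsilon$, part (c) gives $N-2$ positive roots of order $\varepsilon^2$, and part (b) gives one of order $\varepsilon$. Their negatives are $n-4$ eigenvalues of $\LB$.

For (2), start with $\psi_\sigma$ equal to a small negative multiple of $\zeta^{N-1}$. Apply the implicit function theorem on the hyperplane $\sum_j\sigma_j=0$. It gives $\sigma(\varepsilon)\to\sigma$ such that the coefficients of $\zeta,\dots,\zeta^{N-1}$ in (c) keep their values at $\varepsilon=0$. Then $0$ is a root of $\chi$ of multiplicity exactly $N-1$. By (a) and (b), the other $N+3$ roots have negative real parts.

The subspace $\{v:v_o=0\}$ is invariant under $\LB$. On it the eigenvalue $0$ has algebraic multiplicity $N-1$ and, by Step~1, geometric multiplicity one. This is a Jordan block of size $n-4$.
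\end{proof}

\cite{zhao2015} and \cite{sun2023} approach convergence through two properties of $\LB$: the correct null space, and a spectrum in the closed right half-plane. Part (2) shows that for every $n\ge6$ these two properties together do not ensure bounded trajectories. By Corollary~\ref{cor:generic}, on any given graph such a failure is confined to a proper algebraic set of targets.

\section{The largest instability index}\label{sec:max}

For $x\ge2$, put
\[
\Lambda(x)=x\,\frac{\log\log(x+2)}{\log(x+2)} .
\]

\begin{theorem}\label{thm:max}
There are absolute constants $\kappa_1,\kappa_2>0$ such that, for all $n\ge5$ and $d\ge2$, with $\mu=\min\{n,d\}$,
\[
\kappa_1\,n\Lambda(\mu)\le\nu^*(n,d)\le\kappa_2\,n\Lambda(\mu).
\]
The upper bound holds for the index of every formation over a rooted graph.
\end{theorem}

The proof occupies the next three subsections.

\subsection{An upper bound for rooted graphs}
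We combine Lemma~\ref{lem:factor} with two known ideas. One is to symmetrize a directed walk by a stationary measure (\cite{chung2005}). The other is to count eigenvalues after removing a small set that is close to every vertex (\cite{jiang2021}).

\begin{lemma}\label{lem:net}
Let $\G$ be rooted and let $k\ge3$ be an integer. There is a set $S$ of at most $1+6n/k$ vertices, containing a root, such that the random walk from any vertex visits $S$ within $k$ steps with probability at least $k^{-2k}$.
\end{lemma}
\begin{proof}
Group the vertices by their distance to a fixed root, modulo $k$. Let $S_1$ consist of the root and the smallest of the $k$ groups. Then $|S_1|\le1+n/k$, and every shortest path to the root meets $S_1$ within $k$ steps.

Next mark each vertex independently with probability $1/k$. Call $i$ bad if $m_i>k^2$ and fewer than $m_i/(2k)$ vertices of $\N_i$ are marked. By Chebyshev's inequality, a vertex with $m_i>k^2$ is bad with probability at most $4k/m_i\le4/k$. Hence, for some marking, the set $S_2$ of marked or bad vertices has at most $5n/k$ elements.

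Let $S=S_1\cup S_2$ and $i\notin S$. If $m_i\le k^2$, the walk moves from $i$ one step closer to the root with probability at least $k^{-2}$. Otherwise it enters $S$ with probability at least $1/(2k)\ge k^{-2}$. At most $k$ such steps lead to $S$.
\end{proof}

\begin{proposition}\label{prop:upper}
Let $\G(p)$ be a formation in $\R^d$ over a rooted graph, with $d\ge64$. For every integer $k\ge3$,
\[
\nu(\LB)\le d+n+\frac{6dn}{k}+24\,n\,d^{2/3}k^{4k}.
\]
\end{proposition}
\begin{proof}
\textit{Step 1: a change of scale.} Take $C$ from Lemma~\ref{lem:factor}, and put
\[
\Gamma_{ij}=\|C_{ij}\|_F^2,\quad \varepsilon=d^{-1/3}\le\tfrac14,\quad K=(1-2\varepsilon)Q .
\]
The nonnegative matrix $K+\varepsilon\Gamma$ has row sums at most $1-\varepsilon$. Hence the vector $\rho^\T=\one^\T(I-K-\varepsilon\Gamma)^{-1}$ is positive, and entrywise
\begin{equation}\label{eq:rho}
\rho^\T K\le\rho^\T,\quad \rho^\T Q\le2\rho^\T,\quad \rho^\T\Gamma\le\rho^\T/\varepsilon .
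\end{equation}
Let $R=\mydiag(\sqrt{\rho_i})\otimes I_d$. Let $\hat Q$, $\hat K$ and $\hat C$ be the images of $Q\otimes I_d$, $K\otimes I_d$ and $C$ under $X\mapsto RXR^{-1}$. By \eqref{eq:rho},
\begin{align*}
\|\hat C\|_F^2&=\sum_{i,j}\frac{\rho_i}{\rho_j}\Gamma_{ij}\le\frac n\varepsilon,\\
\|D^{1/2}\hat Q\|_F^2&=(d-1)\sum_{i,j}\frac{\rho_i}{\rho_j}Q_{ij}\le2dn .
\end{align*}
The matrix $R$ commutes with $D$, and exchanging two square factors preserves the characteristic polynomial. So $\LB$ has the same eigenvalues as
\[
M=D^{1/2}(I-\hat Q)D^{1/2}-\hat CD^{1/2}.
\]

\textit{Step 2: unstable modes have small energy.} Let $\nu=\nu(\LB)\ge1$. Let the columns of $V\in\R^{dn\times\nu}$ be an orthonormal basis of the real invariant subspace of $M$ for the eigenvalues with negative real part. Put $Y=D^{1/2}V$. Since $\tr V^\T MV\le0$,
\[
\tr Y^\T(I-\hat Q)Y\le\tr V^\T\hat CY\le\sqrt{n/\varepsilon}\,\|Y\|_F .
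\]
Moreover,
\[
|\tr Y^\T\hat QY|=|\tr V^\T D^{1/2}\hat QY|\le\sqrt{2dn}\,\|Y\|_F .
\]
Adding these bounds gives $\|Y\|_F\le\sqrt{n/\varepsilon}+\sqrt{2dn}\le3\sqrt{dn}$. As $I-\hat K=I-\hat Q+2\varepsilon\hat Q$, we conclude that
\begin{align}
\tr Y^\T(I-\hat K)Y&\le\big(\sqrt{n/\varepsilon}+2\varepsilon\sqrt{2dn}\big)\,3\sqrt{dn}\notag\\
&\le12\,n\,d^{2/3}.\label{eq:energy}
\end{align}

\textit{Step 3: few modes have small energy.} For $u\in\R^{dn}$ and $y=Ru$, put $w_i=\sum_jQ_{ij}\|u_i-u_j\|^2$. The row sums of $K$ are at most one and $\rho^\T K\le\rho^\T$. Expanding the squares therefore gives
\begin{equation}\label{eq:dirichlet}
y^\T(I-\hat K)y\ge\tfrac12\sum_{i,j}\rho_iK_{ij}\|u_i-u_j\|^2\ge\tfrac14\rho^\T w .
\end{equation}
Suppose that $u$ vanishes on the set $S$ of Lemma~\ref{lem:net}. If the walk from $i$ reaches $S$ within $k$ steps, then $\|u_i\|^2$ is at most $k$ times the sum of the squared increments of $u$ along these steps. Taking expectations,
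\[
k^{-2k}\|u_i\|^2\le k\sum_{t=0}^{k-1}(Q^tw)_i .
\]
Multiply by $\rho_i$, sum over $i$, and use $\rho^\T Q^t\le2^t\rho^\T$. With \eqref{eq:dirichlet} and $4k\,2^k\le k^{2k}$, this yields
\begin{equation}\label{eq:poincare}
\|y\|^2\le2^kk^{2k+1}\rho^\T w\le k^{4k}\,y^\T(I-\hat K)y .
\end{equation}

For $i\notin S$ we have $m_i\ge1$, and $m_iI-D_i$ is positive semi-definite with trace $m_i$. So all eigenvalues of $D_i$, except possibly the smallest, are at least $m_i/2\ge1/2$. Let $\mathcal U$ be the space of those $x$ for which $x_i=0$ when $i\in S$, and $x_i$ is orthogonal to a fixed lowest eigenvector of $D_i$ when $i\notin S$. Its codimension is at most $d|S|+n$. Applying \eqref{eq:poincare} to $y=D^{1/2}x$ gives
\[
x^\T D^{1/2}(I-\hat K)D^{1/2}x\ge\tfrac12k^{-4k}\|x\|^2\quad\text{for }x\in\mathcal U .
\]
By \eqref{eq:dirichlet}, the left side is nonnegative for every $x$. Now evaluate the trace in \eqref{eq:energy} in an orthonormal basis of $\Range(V)$ that extends one of $\Range(V)\cap\mathcal U$. We get
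\[
\tfrac12k^{-4k}\,(\nu-d|S|-n)\le12\,n\,d^{2/3},
\]
which proves the claim.
\end{proof}

\subsection{A construction with many unstable modes}
We build many small subgraphs, called \textit{traps}, and place them on a line. Each trap has one slow mode in each of the $d-1$ transverse directions. One feedback loop with $O(d)$ vertices then makes as many modes unstable.

In this subsection $d$ is sufficiently large. Let $k$ be the least integer with $k^k\ge d^{12}$, so that $k=O(\log d/\log\log d)$. Put
\[
N=\lfloor d/k\rfloor,\qquad \Omega=\{z\in\mathbb C:|z|\le d^{-6}\}.
\]

Fix a vertex $b$. For $1\le j\le N$, let $\alpha_{j1},\dots,\alpha_{jk}$ be the first $k$ digits of $d^{-7}j^{-2}$ after the point in base $k$. Trap $j$ consists of vertices $t_{j1},\dots,t_{jk}$ and two sets $A_j,B_j$ of $k$ vertices each, with the following edges.
\begin{itemize}
\item Each vertex of $A_j$ sees only $b$.
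\item Each vertex of $B_j$ sees only $t_{j1}$.
\item Vertex $t_{ji}$ sees $\alpha_{ji}$ vertices of $A_j$, the vertex $t_{j,i+1}$ if $i<k$, and enough vertices of $B_j$ to have out-degree $k$.
\end{itemize}
Thus a random walk samples its escape probability digit by digit, as in \cite{knuth1976}. For $z>0$, consider the scalar equations $(z+m_i)v_i=\sum_{l\in\N_i}v_l$ at the vertices of trap $j$, with $v_b=1$. They have a unique solution by diagonal dominance. Its value at $t_{j1}$ is a real rational function of $z$, which we call $y_j(z)$.

\begin{lemma}\label{lem:trap}
The function $y_j$ has exactly one pole $-\delta_j$ in $\Omega$. This pole is simple and negative, and its residue is $(1+O(1/d))\delta_j$. Moreover, $\sum_j\delta_j=O(d^{-7})$, $\sum_j|y_j|=O(1/d)$ on $\partial\Omega$, and
\begin{equation}\label{eq:sep}
\prod_{i\ne j}|1-\delta_i/\delta_j|\ge\tfrac13\quad\text{for every }j .
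\end{equation}
\end{lemma}
\begin{proof}
The common values on $A_j$ and $B_j$ are $v_A=1/(z+1)$ and $v_B=y_j/(z+1)$. Put $w_i=v_{t_{ji}}-v_B$ and $w_{k+1}=0$. The equation at $t_{ji}$ becomes
\[
(z+k)w_i=\alpha_{ji}(v_A-v_B)-zv_B+w_{i+1}.
\]
Solving this recursion and using $w_1=zv_B$, we find
\[
y_j=\frac{\Delta_j}{z+\Delta_j},\qquad
\Delta_j(z)=\frac{\sum_{i=1}^k\alpha_{ji}(z+k)^{-i}}{1+\sum_{i=1}^k(z+k)^{-i}} .
\]
For $|z|\le2d^{-6}$ and $i\le k$ we have $(z+k)^{-i}=k^{-i}(1+O(d^{-6}))$. Truncating $d^{-7}j^{-2}$ to $k$ digits causes a relative error of at most $d^{-3}$. Since the digits are nonnegative,
\[
\Delta_j(z)=\omega j^{-2}\big(1+O(d^{-3})\big)\quad\text{for }|z|\le2d^{-6},
\]
where $\omega=d^{-7}/(1+\sum_{i=1}^kk^{-i})$.

By Rouch\'e's theorem, $z+\Delta_j$ has exactly one zero $-\delta_j$ in $\Omega$. It is real by symmetry, and $\delta_j=\Delta_j(-\delta_j)=\omega j^{-2}(1+O(d^{-3}))$. Cauchy's estimate gives $\Delta_j'=O(1/d)$ on $\Omega$, which yields the residue. On $\partial\Omega$ we have $|y_j|=O(d^{-1}j^{-2})$. Summing over $j$ gives the two bounds on sums.

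For \eqref{eq:sep}, note that
\[
\prod_{i\le N,\,i\ne j}\Big|1-\frac{j^2}{i^2}\Big|=\frac{(N-j)!\,(N+j)!}{2\,(N!)^2}\ge\frac12 .
\]
Since $j^2/|i^2-j^2|\le d$, replacing $j^2/i^2$ by $\delta_i/\delta_j$ multiplies each factor by $1+O(d^{-2})$. It therefore multiplies the product by $1+O(1/d)$.
\end{proof}

Inequality \eqref{eq:sep} allows all $N$ poles to be moved with small gains. Fix distinct real numbers $\zeta_1,\dots,\zeta_N$ in the interval $(0,\min_j\delta_j/N)$.

\begin{lemma}\label{lem:interp}
Let $f_0,f_1$ be real rational functions with $|f_0|,|f_1|\le\eta$ on $\Omega$. Then there are real numbers $\sigma_j=O(\eta)$ such that
\[
\Phi=f_0+\sum_j(\sigma_j+f_1)\,y_j
\]
vanishes at $\zeta_1,\dots,\zeta_N$.
\end{lemma}
\begin{proof}
The conditions form a square real linear system in $\sigma$. We first bound an arbitrary solution. Let
\[
W(z)=\prod_i\frac{z+\delta_i}{z-\zeta_i}.
\]
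Then $|W|\le2$ on $\partial\Omega$, because $\sum_i(\delta_i+\zeta_i)=O(d^{-7})$. By \eqref{eq:sep},
\[
|W'(-\delta_j)|\ge\frac{\delta_j^{N-1}/3}{\delta_j^N(1+1/N)^N}\ge\frac1{3e\,\delta_j}.
\]
The product $\Phi W$ has no pole in $\Omega$. Its value at $-\delta_j$ is $(\sigma_j+f_1(-\delta_j))W'(-\delta_j)$ times the residue of $y_j$. Since $3e<9$, the maximum principle gives
\[
\tfrac19(|\sigma_j|-\eta)\le2\eta+O(1/d)\,(\|\sigma\|_\infty+\eta)
\]
for every $j$. Hence $\|\sigma\|_\infty=O(\eta)$. Taking $f_0=f_1=0$ and $\eta=0$ shows that the homogeneous system has only the zero solution. So the system is solvable.
\end{proof}

We now realize the gains $\sigma_j$ by bearings. A vertex that sees nobody is called an \textit{anchor}.

\begin{proposition}\label{prop:lower}
For large $d$ there is a graph with at most $6d$ vertices, each having a path to an anchor, and a limit Laplacian $M$ of this graph in $\R^d$ with $\nu(M)\ge(d-1)N$.
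\end{proposition}
\begin{proof}
\textit{Step 1: the graph.} To $b$ and the traps add anchors $o_0,\dots,o_N$, and vertices $c_l,a_l$ for $1\le l\le d-1$. Vertex $c_l$ sees $t_{j1}$ and $o_j$ for all $1\le j\le N$. Vertex $a_l$ sees $c_l$ and $o_0$. Vertex $b$ sees all the $a_l$. There are $3kN+2d+N\le6d$ vertices. Every trap has a nonzero digit, so its vertices have paths to $b$, and hence to $o_0$.

\textit{Step 2: the positions.} Let $\varphi$ be the acute angle with $s=\sin\varphi=d^{-3}$. For nonzero real parameters $x_1,\dots,x_N$, put
\begin{gather*}
p_{c_l}=\ee_l,\qquad p_{a_l}=2\ee_l,\qquad p_{o_0}=2\tan\varphi\;\ee_d,\\
p_{t_{j1}}=x_j\ee_d,\qquad p_{o_j}=-\ee_d/x_j .
\end{gather*}
Place the remaining vertices at other, distinct points of the axis $\R\ee_d$, and let $b$ tend to infinity along the axis. In the resulting limit Laplacian $M$, every edge leaving $b$ or a trap vertex has weight $P_{\ee_d}$. The number $\sigma_j=x_j/(1+x_j^2)$ can be given any value in $[-1/2,1/2]$. For the value $0$ we pass to the further limit $x_j\to0$.

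\textit{Step 3: eigenvectors.} Fix $z>0$ and a vector $u\perp\ee_d$ with coordinates $u_l$. We solve $(M+zI)v=0$ with $v_b=u$ and with $v=0$ at the anchors. On the traps we take the scalar solutions times $u$, so that $v_{t_{j1}}=y_ju$.

The projections at $c_l$ and $a_l$ preserve the plane $\Pi_l=\myspan\{\ee_d,\ee_l\}$, and they are the identity on $\Pi_l^\perp$. So the component of $v_{a_l}$ in $\Pi_l^\perp$ is that of $u$ multiplied by
\[
\frac{\sum_jy_j}{(z+2)(z+2N)} .
\]
The edges from $c_l$ to $t_{j1}$ and to $o_j$ are perpendicular, so $D_{c_l}$ acts on $\Pi_l$ as $NI$. Also $\ee_d^\T P_{c_lt_{j1}}\ee_l=\sigma_j$. Therefore
\[
\ee_d^\T v_{c_l}=\frac{u_l\sum_j\sigma_jy_j}{z+N}.
\]
In the basis $(\ee_d,\ee_l)$, the component $\xi$ of $v_{a_l}$ in $\Pi_l$ satisfies
\[
\begin{bmatrix}z+1+\cos^2\varphi& s\cos\varphi\\ s\cos\varphi& z+s^2\end{bmatrix}\xi
=\begin{bmatrix}\ee_d^\T v_{c_l}\\0\end{bmatrix}.
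\]
The determinant is $z^2+2z+s^2$. Hence
\[
\ee_l^\T v_{a_l}=-\frac{u_l}{H}\sum_j\sigma_jy_j,\quad H=\frac{(z^2+2z+s^2)(z+N)}{s\cos\varphi}.
\]

Only the equation at $b$ remains, namely $(z+d-1)u=P_{\ee_d}\sum_lv_{a_l}$. It holds for every $u\perp\ee_d$ if
\[
z+d-1=-\frac{\sum_j\sigma_jy_j}{H}+\frac{(d-2)\sum_jy_j}{(z+2)(z+2N)} .
\]
This is the equation $\Phi(z)=0$ of Lemma~\ref{lem:interp}, with
\[
f_0=(z+d-1)H,\qquad f_1=-\frac{(d-2)H}{(z+2)(z+2N)} .
\]
Neither function depends on the $x_j$. On $\Omega$ we have $|z|\le s^2$, so $H=O(sN)=O(d^{-2})$ and $f_0,f_1=O(1/d)$. Lemma~\ref{lem:interp} supplies values $\sigma_j=O(1/d)$, which Step~2 can realize. With this choice, each of the $N$ negative numbers $-\zeta_i$ is an eigenvalue of $M$ with $d-1$ independent eigenvectors.
\end{proof}

\subsection{Completion to a bearing equivalent formation}
The graph of Proposition~\ref{prop:lower} has several anchors, so it is not rooted. Theorem~\ref{thm:stable} lets us repair this without losing unstable modes.

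\begin{lemma}\label{lem:grow}
Let $\G_0$ have $n_0$ vertices, each with a path to an anchor, and let $M$ be a limit Laplacian of $\G_0$ in $\R^{d_0}$. For all $d\ge d_0$ and $n\ge2n_0+2$,
\[
\nu^*(n,d)\ge\Big\lfloor\frac{n-2}{2n_0}\Big\rfloor\,\nu(M).
\]
\end{lemma}
\begin{proof}
Choose a formation over $\G_0$ with index at least $\nu(M)$, and embed it in $\R^d$. The rows of its anchors vanish, so the principal block $M'$ of its bearing Laplacian on the other vertices has the same index.

Replace every vertex by two twins at the same point, and every edge by the four edges between the corresponding twins. Take $\lfloor(n-2)/(2n_0)\rfloor$ disjoint copies of the result. At new points add a leader, a first follower that sees the leader, and further vertices up to a total of $n$. Let these further vertices and all former anchors see the leader and the first follower. Call the new graph $\G$.

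The bearing Laplacian of $\G$ is block triangular, with one diagonal block for the former non-anchors of each copy. On vectors that agree on twins, such a block acts as $2M'$. So the index is at least the stated bound, and this remains true at all nearby configurations.

For each former non-anchor, keep only its two edges to the twins of the next vertex on a shortest path to an anchor. Together with the added edges, these form a spanning acyclic LFF subgraph of $\G$. By Lemma~\ref{lem:basic}(2) and Corollary~\ref{cor:generic}, some of the nearby configurations of $\G$ are bearing equivalent.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:max}]
By Lemma~\ref{lem:basic}(1), it suffices to prove the upper bound for rooted graphs. By Lemma~\ref{lem:basic}(3), we may assume $d=\mu\le n$. For bounded $d$, the estimate $\nu(\LB)\le dn$ is enough. For large $d$, apply Proposition~\ref{prop:upper} with $k=\lfloor\log d/(16\log\log d)\rfloor$. Then $k^{4k}\le d^{1/4}$, and
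\[
\nu(\LB)\le2n+6dn/k+24\,n\,d^{11/12}=O(n\Lambda(d)).
\]

For the lower bound, Theorem~\ref{thm:plane}(1) gives $\nu^*(n,d)\ge n-4\ge n/5$, which is enough for bounded $\mu$. For large $\mu$, apply Proposition~\ref{prop:lower} in dimension $d_0=\lfloor\mu/13\rfloor$. Its graph has $n_0\le6d_0$ vertices, so $2n_0+2\le n$. Its parameter $N$ is at least a constant multiple of $\Lambda(\mu)$. Lemma~\ref{lem:grow} now gives
\[
\nu^*(n,d)\ge\frac{n-2}{24\,d_0}\,(d_0-1)N\ge\kappa_1\,n\Lambda(\mu). \qedhere
\]
\end{proof}

\section{Conclusion}\label{sec:con}
We have examined what bearing equivalence implies for the spectrum of the unit-weight bearing Laplacian. For a graph, it is exactly the condition under which some target is stable. For a given target it guarantees much less. It permits $n-4$ unstable modes in the plane, polynomial growth of degree $n-5$ without any unstable eigenvalue, and, for $n\ge d$ with $d$ large, an unstable fraction of the spectrum of order $\log\log d/\log d$. The last order cannot be improved.

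Two quantitative questions remain open. Theorem~\ref{thm:max} does not determine the best constant in a fixed dimension, and in the plane we only know that $n-4\le\nu^*(n,2)\le2n-3$ for $n\ge5$. Theorem~\ref{thm:stable} gives no bound on the ratio between the largest and smallest distances in a stable formation, and we do not know whether some graphs force this ratio to be exponential in $n$.

\end{document}
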